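# An Unreliable Expert Must Be Queried $d^{\lfloor 1/\alpha\rfloor}$ Times for Sample-Efficient RL with Resets and Linear Value Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies reinforcement learning (RL) with resets and an expert whose value function is linear in $d$ known features. Amortila, Jiang, Madeka and Foster showed that $\tilde O(d)$ exact queries to the expert make polynomial exploration sufficient. We determine how far this guarantee extends to inexact answers. Suppose each answer is the expert's action with probability at least $\alpha$, and put $k=\lfloor 1/\alpha\rfloor$ and $\gamma=\alpha-1/(k+1)$. We prove that a learner with a polynomial exploration budget needs
$$\tilde\Theta\big(\min\{d^k/\gamma^2,\ d^{k+1}\}\big)$$
queries. The rate is therefore $d$ for fixed $\alpha>1/2$, jumps to $d^2$ at $\alpha=1/2$, to $d^3$ at $\alpha=1/3$, and so on. The lower bound holds with a generative model, known deterministic transitions, and an expert who is optimal at every state. For an oracle that returns a shortlist of $k\ge2$ actions containing the expert's, we also find the leading constant. About $d^k/k!$ queries suffice, and this many remain necessary with $2^{\Omega(d)}$ exploratory samples. In particular, withholding one bit of each answer squares the number of queries.

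## 1 Introduction

A linear optimal value function does not make RL tractable. Even with a generative model, the number of samples can be exponential in a power of the dimension $d$ or the horizon $H$ [WAS21, WSG22]. Amortila et al. [AJMF22] showed that a little advice removes this obstacle. Their algorithm, Delphi, asks an oracle for the expert's action at $\tilde O(d)$ states and matches the expert's value after polynomial exploration. They also proved that $\tilde\Omega(\sqrt d)$ calls are necessary, and that Delphi tolerates small errors in the features and in the simulator.

Their oracle, however, is exact. A person or a pretrained policy may name the right action only some of the time, or may only narrow the choice to a few actions. Such advice still discards most of the action set. Since the learner also sees rewards, one might hope that exploration settles the remaining doubt at little cost to the expert. This leads to our question:

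> *How reliable must the oracle be for $\tilde O(d)$ calls to suffice, and how many calls are needed below that level?*

Our main result answers this for every reliability $\alpha\in(0,1]$. With $k=\lfloor1/\alpha\rfloor$ and $\gamma=\alpha-1/(k+1)$, the number of calls is $\min\{d^k/\gamma^2,d^{k+1}\}$ up to logarithmic factors. The exponent of $d$ rises by one at each of $\alpha=1/2,1/3,\dots$, and each rise takes place over a window of width about $d^{-1/2}$. The lower bound is information-theoretic and applies to every polynomial exploration budget, including budgets far larger than $d^{k+1}$. At the endpoint $\alpha=1$ it reads $\tilde\Omega(d)$, which matches Delphi.

Our second result concerns an oracle that returns $k$ actions, one of which is the expert's. This model connects Delphi ($k=1$) to the expert-free TensorPlan algorithm [WAJAJS21], for which the list is the whole action set. For each fixed $k\ge2$, the number of calls needed to succeed with high probability is asymptotic to $d^k/k!$. This is also the asymptotic dimension of the space of degree-$k$ polynomials in the unknown parameter.

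Section 2 sets up the problem. Section 3 gives the upper bounds and Section 4 the lower bounds, which are the main contribution. Sections 5 and 6 discuss earlier work and what remains open. Complete proofs are in the appendices.

## 2 Background & Problem Setting

**Notation.** Let $[n]=\{1,\dots,n\}$. We use $\oplus$ for concatenation, $\otimes$ for the tensor product, and $\rho$ for Hamming distance between bit strings. For $\theta\in\mathbb R^d$ let $\bar\theta=1\oplus\theta$. Norms are Euclidean. Asymptotic notation treats $k$ as fixed but allows $\gamma$ to depend on $d$. A tilde hides logarithmic factors.

**MDPs, policies, and value functions.** We consider episodic MDPs with action set $[A]$, start state $s_0$, and rewards in $[0,1]$ with means $r(s,a)$. A state determines its time step. Every episode reaches a terminal state $\bot$ within $H$ steps. The expected return of a policy $\pi$ from $s$ is $v^\pi(s)$. The expert is a deterministic policy $\pi^\circ$ with value function $v^\circ$. As in [AJMF22], a policy is *$\varepsilon$-optimal* if $v^\pi(s_0)\ge v^\circ(s_0)-\varepsilon$. We keep two assumptions of that paper.

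**Assumption 2.1 (Linear expert value).** There are known features with $\|\varphi(s)\|\le1$ and $\varphi(\bot)=0$ such that $v^\circ(s)=\langle\varphi(s),\theta^\circ\rangle$ at all states. The vector $\theta^\circ\in\mathbb R^d$ is unknown and satisfies a known bound $\|\theta^\circ\|\le B$.

**Assumption 2.2 (Resets).** The agent may undo its most recent transition.

**Inexact oracles.** We replace the exact oracle by one of the following.

**Definition 2.3 ($\alpha$-reliable oracle).** Each call at $s$ returns an independent draw from an unknown distribution $\nu(\cdot\mid s)$ with $\nu(\pi^\circ(s)\mid s)\ge\alpha$. The learner knows $\alpha$. For this oracle we always write
$$k=\lfloor1/\alpha\rfloor,\qquad \gamma=\alpha-\tfrac1{k+1}>0 .$$

**Definition 2.4 ($k$-shortlist oracle).** Each call at $s$ returns an arbitrary set of at most $k$ actions that contains $\pi^\circ(s)$. The *$k$-grouping oracle* is the special case that returns $\{a:\lceil a/k\rceil=\lceil\pi^\circ(s)/k\rceil\}$.

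The $2$-grouping oracle reveals all but the last bit of $\pi^\circ(s)-1$. Our upper bound allows arbitrary shortlists, while our lower bounds for shortlists need only the grouping oracle.

**Learners.** A learner makes at most $Q$ oracle calls and outputs a policy. Like Delphi's output, this policy may use resets while it runs, but it may not call the oracle. The learner has *exploration budget* $N$ if it samples at most $N$ transitions in training and its output samples at most $N$ per episode. Both $Q$ and $N$ are hard caps.

## 3 Delphi with shortlists

**Theorem 3.1.** *Fix $k\ge1$ and $\eta\in(0,1]$, and let $\varepsilon,\delta\in(0,1)$. Under Assumptions 2.1 and 2.2, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It makes at most $(1+\eta)\binom{d+k}{k}$ calls to a $k$-shortlist oracle. Its exploration budget is polynomial in $d,H,A,B,1/\varepsilon$ and $\log(1/\delta)$, with degree $O(k/\eta)$.*

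**Intuition for the algorithm.** Define the temporal difference (TD) vector
$$\Delta_{s,a}=r(s,a)\oplus\big(\mathbb E[\varphi(s')\mid s,a]-\varphi(s)\big).$$
The expert's Bellman equation says that $\langle\Delta_{s,\pi^\circ(s)},\bar\theta^\circ\rangle=0$. An exact answer thus gives a linear equation for $\theta^\circ$. A shortlist $\mathcal L$ gives the polynomial equation $\prod_{a\in\mathcal L}\langle\Delta_{s,a},\bar\theta^\circ\rangle=0$, of degree at most $k$. At most $\binom{d+k}k$ such polynomials are linearly independent. This product is the device behind TensorPlan, and we insert it into Delphi's optimistic loop.

For a parameter $\theta$, the policy $\pi_\theta$ acts as follows. At a state $s$ it uses resets to estimate each $\Delta_{s,a}$ by an average $\hat\Delta_{s,a}$ of $n_{\rm eval}$ fresh samples. It then plays an action maximizing $\langle\hat\Delta_{s,a},\bar\theta\rangle$. It *raises an alarm* if this maximum is below $-\tau$. The hyperparameters are set in Appendix A.

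> **Algorithm 1.** Start with $\Theta=\{\theta:\|\theta\|\le B\}$. For $t=1,\dots,T$:
>
> 1. Choose $\theta_t\in\arg\max_{\theta\in\Theta}\langle\varphi(s_0),\theta\rangle$. Give up if $\Theta$ is empty.
> 2. Run $\pi_{\theta_t}$ for $n_{\rm roll}$ episodes, stopping at the first alarm.
> 3. If there was no alarm, return $\pi_{\theta_t}$. If there was one and $t=T$, give up.
> 4. Obtain a shortlist $\mathcal L$ at the state $s$ of the alarm. Keep only those $\theta\in\Theta$ with $\min_{a\in\mathcal L}|\langle\hat\Delta_{s,a},\bar\theta\rangle|\le\xi\sqrt{1+B^2}$.

### 3.1 Proof sketch

The proof in Appendix A has four parts.

1. All TD vectors are estimated to accuracy $\xi$ (Lemma A.1).
2. The parameter $\theta^\circ$ is never discarded, so each $\theta_t$ is optimistic (Lemma A.2).
3. There are at most $(1+\eta)\binom{d+k}k$ alarms (Lemma A.3). Taking $\xi$ polynomially smaller than $\tau$ removes the usual logarithmic factor.
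4. A parameter that raises no alarm nearly earns the value it predicts (Lemma A.4).

### 3.2 Extension to unreliable answers

**Corollary 3.2.** *With an $\alpha$-reliable oracle, an $\varepsilon$-optimal policy can be found with probability $1-\delta$ using a polynomial exploration budget and $O\big(\min\{d^k/\gamma^2,d^{k+1}\}\log(2d/\delta)\big)$ calls.*

*Proof.* Run Algorithm 1 with $\eta=1$ and failure probability $\delta/2$. It requests at most $2D$ shortlists, where $D=\binom{d+k}k$. To form one, call the oracle $\lceil\ln(4D/\delta)/(2\gamma^2)\rceil$ times and keep the actions whose frequency exceeds $1/(k+1)$. There are at most $k$ of them. By Hoeffding's inequality, the expert's action is missing with probability at most $\delta/(4D)$. A union bound gives the first term of the minimum.

For the second term, repeat the argument with lists of size $k+1$. The margin $\gamma$ is then replaced by $\alpha-\frac1{k+2}\ge\frac1{(k+1)(k+2)}$. ∎

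## 4 Can exploration make up for an unreliable oracle?

Algorithm 1 extracts one polynomial equation from each shortlist. A learner with a much larger budget could also compare the listed actions by trying them. We show that this saves at most logarithmic factors.

In both theorems below, the learner knows the family of MDPs, including the transitions and features. It may sample any state-action pair and call the oracle at any state.

**Theorem 4.1.** *Let $A\ge2$, $d\ge2A^5$ and $d_A=d/(2A^5\log_2^4d)$. There is a family of MDPs with $A$ actions, deterministic transitions and $H=O(dA^3\log^4d)$, in which the expert is optimal at every state and Assumption 2.1 holds with $B=\sqrt d$, such that the following holds for every $1\le k<A$.*

*Call a learner successful if its budget is $N\le d_A^{\,A}/72$ and, on every member of the family, it returns a $\frac14$-optimal policy with probability at least $\frac12$.*

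*(a) For every $\alpha$ with $\lfloor1/\alpha\rfloor=k$, the members can be given $\alpha$-reliable oracles for which every successful learner has*
$$Q\ \ge\ \min\left\{\frac{d_A^{\,k}}{(12k(k+1)\gamma)^2},\ \frac{d_A^{\,k+1}}6\right\}.$$

*(b) With the $k$-grouping oracle, every successful learner has $Q\ge d_A^{\,k}/3$.*

For any given polynomial budget, a large enough constant $A$ meets the condition on $N$ for all large $d$. Taking $A=\lceil\log_2d\rceil$ covers all polynomial budgets at once. In both cases $d_A=\tilde\Omega(d)$, so part (a) matches Corollary 3.2.

The next theorem removes the logarithmic factors for shortlists and allows exponential exploration. Its expert is optimal from the start state, as in the lower bound of [AJMF22].

**Theorem 4.2.** *Fix $k\ge2$ and $\eta,\delta\in(0,1)$. There is $c_0>0$ such that, for all large $d$, some family of MDPs with deterministic transitions and rewards satisfies Assumption 2.1 with $A,H,B\le2d$ and has the following property. Suppose a learner with the $k$-grouping oracle and budget $N\le2^{c_0d}$ returns a $\frac1{8k}$-optimal policy with probability at least $1-\delta$ on every member. Then*
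$$Q\ \ge\ (1-\delta)(1-\eta)\,\frac{d^k}{k!}.$$

Since $\binom{d+k}k\sim d^k/k!$, Theorems 3.1 and 4.2 have the same leading constant as $\eta,\delta\to0$.

**Intuition for the lower bounds.** In Theorem 4.1 the secret is a word of $A$ letters from an alphabet of size $m=\tilde\Omega(d)$. The agent repeatedly writes a guess and then names a position at which the guess is wrong. The expert names the first such position. Its action therefore exceeds $j$ only when the first $j$ letters are right, which has probability $m^{-j}$.

An $\alpha$-reliable oracle can put mass $\alpha$ on each of the actions $1,\dots,k$ without looking at the secret. It has to shift this distribution by $O(\gamma)$ for an $m^{-k}$ fraction of secrets, and abandon it for an $m^{-k-1}$ fraction. These two events give the two terms of the bound.

Three further conditions must hold together. The rewards must reveal almost nothing, the optimal value must have dimension $\tilde O(m)$, and the expert must not give the secret away while writing. To meet them, we shrink values geometrically and represent each letter in two ways. Its $\log_2m$ bits enter through a polynomial of degree four. Its $m$ indicator functions enter for only one position at a time, so products of indicators never arise.

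Letters are written by scanning the alphabet. A scan that selects nothing restarts at a small multiplicative cost, which is no larger than the cost of any wrong letter. Passing is then optimal for all but a $1/m$ fraction of secrets, even after the right letter has been missed.

For Theorem 4.2, the secret consists of one of about $d^k/k!$ *doors* and a *key* of $\Omega(d)$ bits. The key defeats exploration, and the oracle says nothing about it until it is called at the right door.

## 5 Related works

The closest work is [AJMF22], which introduced the setting and proved the bounds $\tilde O(d)$ and $\tilde\Omega(\sqrt d)$ for an exact oracle. Viano et al. [VMHCAF26] study interactive imitation when only the expert's action-value function is realizable. Their learner sees no rewards and receives actions drawn from the expert it competes with.

Noisy experts have been studied in imitation learning by [SSSW23, SLHB26, Pri26]. These works use a class that models the expert's policy or its answers, and their bounds involve the complexity of that class and a margin or noise level. They do not consider how linear values and exploration can substitute for expert calls. For $\alpha>1/2$, Definition 2.3 is a form of bounded label noise [MN06], and Definition 2.4 is a form of partial labelling [CST11]. A cost of $d^{\mathrm{poly}(1/\alpha)}$ also appears in list-decodable regression, as a lower bound for statistical query algorithms [DKPPS21]. Our lower bounds hold for all algorithms.

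Several of our tools come from earlier work. Algorithm 1 combines Delphi with the tensorization of [WAJAJS21], and its analysis uses the standard determinant argument for linear classes (see [RV13]). Hiding a secret behind geometrically shrinking values is due to [WAS21]. Rounds of guesses on a hypercube, and the comparison with a secret-free environment, appear in [WSG22] and [AJMF22]. Truncated exponentials whose rates increase from round to round come from [KLLMSW23]. We add the two representations of each letter and the restarting scans, which together control the whole tail of the expert's action. The construction for Theorem 4.2 is also new, to our knowledge.

## 6 Conclusion

We determined, up to logarithmic factors, how many calls to an unreliable expert make polynomial exploration sufficient. Delphi's $\tilde O(d)$ guarantee extends to every fixed reliability above $1/2$ and to none at or below it. For shortlists of size $k\ge2$ we also determined the leading constant.

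We do not know whether the constant $1/k!$ remains correct when the expert is optimal at every state. We also make no claim about the running time of Algorithm 1 for $k\ge2$. Polynomial time should not be expected there: with two actions a $2$-shortlist can be uninformative, and two-action RL with linear optimal values is computationally hard [KLLM22].

## A Proof of Theorem 3.1

**Hyperparameters.** Let $\bar B=\sqrt{1+B^2}$ and $D=\binom{d+k}k$. Set
$$T=\lfloor(1+\eta)D\rfloor+1,\qquad \tau=\frac{\varepsilon}{4H},\qquad \sigma=\Big(\frac{\tau}{3\bar B}\Big)^k,\qquad \xi=\Big(\frac\sigma{2T}\Big)^{2/\eta},$$
$$n_{\rm roll}=\Big\lceil\frac{6\bar BH}{\varepsilon}\ln\frac{2T}\delta\Big\rceil,\qquad n_{\rm eval}=\Big\lceil\frac{2(d+1)}{\xi^2}\ln\frac{4(d+1)Tn_{\rm roll}HA}\delta\Big\rceil .$$
The algorithm makes at most $T-1$ oracle calls and samples at most $Tn_{\rm roll}H(An_{\rm eval}+1)$ transitions, as claimed. Note that $\bar B\xi\le\tau$, and that all true and estimated TD vectors have norm at most $3$.

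### A.1 Part 1: Concentration

**Lemma A.1.** *With probability at least $1-\delta/2$, every estimate formed in training satisfies $\|\hat\Delta_{s,a}-\Delta_{s,a}\|\le\xi$.*

*Proof.* Each coordinate of a sample lies in an interval of length $2$. Apply Hoeffding's inequality to each coordinate, with deviation $\xi/\sqrt{d+1}$. Conditionally on the past, an estimate fails with probability at most $2(d+1)\exp(-n_{\rm eval}\xi^2/(2(d+1)))$. There are at most $Tn_{\rm roll}HA$ estimates. ∎

Call this event $\mathcal G$.

### A.2 Part 2: Optimism

**Lemma A.2.** *On $\mathcal G$, the set $\Theta$ always contains $\theta^\circ$. Hence $\langle\varphi(s_0),\theta_t\rangle\ge v^\circ(s_0)$ for all $t$.*

*Proof.* A shortlist at $s$ contains $a=\pi^\circ(s)$, for which $\langle\Delta_{s,a},\bar\theta^\circ\rangle=0$. Thus $|\langle\hat\Delta_{s,a},\bar\theta^\circ\rangle|\le\bar B\xi$. ∎

### A.3 Part 3: Counting alarms

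**Lemma A.3.** *There are at most $T-1$ alarms.*

*Proof.* Suppose there are $T$, at states $s_1,\dots,s_T$. For $t<T$, write the shortlist at $s_t$ as $a_1,\dots,a_k$, repeating actions if necessary. For $t=T$ take any $k$ actions.

The symmetric tensors in $(\mathbb R^{d+1})^{\otimes k}$ form a space of dimension $D$. Let $x_t$ be the orthogonal projection of $\bigotimes_i(\hat\Delta_{s_t,a_i}/3)$ onto this space, and let $y_t=(\bar\theta_t/\bar B)^{\otimes k}$. Both have norm at most $1$, and
$$\langle x_t,y_u\rangle=\prod_{i=1}^k\frac{\langle\hat\Delta_{s_t,a_i},\bar\theta_u\rangle}{3\bar B}.$$
Each factor has absolute value at most $1$. The alarm gives $|\langle x_t,y_t\rangle|\ge\sigma$, and step 4 gives $|\langle x_t,y_u\rangle|\le\xi$ for $t<u$.

Let $W_t=\xi^2I+\sum_{u<t}x_ux_u^\top$, acting on the symmetric tensors. Then $y_t^\top W_ty_t\le T\xi^2$, so Cauchy–Schwarz gives $x_t^\top W_t^{-1}x_t\ge\sigma^2/(T\xi^2)$. We have $\det W_{t+1}=(1+x_t^\top W_t^{-1}x_t)\det W_t$, and the eigenvalues of $W_{T+1}$ are at most $2T$. Therefore
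$$\Big(\frac{\sigma^2}{T\xi^2}\Big)^T\le\frac{\det W_{T+1}}{\det W_1}\le\Big(\frac{2T}{\xi^2}\Big)^D .$$
Take $T$-th roots and use $2-2D/T\ge2\eta/(1+\eta)\ge\eta$. This gives
$$\frac{\sigma^2}{2T^2}\le\xi^{2-2D/T}\le\xi^\eta=\frac{\sigma^2}{4T^2},$$
a contradiction. ∎

### A.4 Part 4: The value of the returned policy

**Lemma A.4.** *With probability at least $1-\delta$, the event $\mathcal G$ holds and the algorithm returns a policy $\pi_\theta$ with $v^{\pi_\theta}(s_0)\ge\langle\varphi(s_0),\theta\rangle-\varepsilon$.*

*Proof.* Call a step of $\pi_\theta$ *bad* if the action played has $\langle\Delta_{s,a},\bar\theta\rangle<-2\tau$. Let $p(\theta)$ be the probability that an episode of $\pi_\theta$ contains a bad step. Telescoping gives
$$v^{\pi_\theta}(s_0)-\langle\varphi(s_0),\theta\rangle=\mathbb E\sum_h\langle\Delta_{s_h,a_h},\bar\theta\rangle\ge-2\tau H-3\bar BH\,p(\theta).$$
The right side is at least $-\varepsilon$ when $p(\theta)\le\varepsilon/(6\bar BH)$.

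If $p(\theta_t)$ is larger, iteration $t$ completes $n_{\rm roll}$ episodes without a bad step with probability at most $\delta/(2T)$. On $\mathcal G$ every bad step in training raises an alarm, because $\bar B\xi\le\tau$. On $\mathcal G$ the algorithm also never gives up, by Lemmas A.2 and A.3. A union bound finishes the proof. ∎

Lemmas A.2 and A.4 prove Theorem 3.1.

## B Proofs for Section 4

### B.1 The information-theoretic argument

Both families are indexed by a secret $z$, which we draw uniformly from a finite set. Their members differ only in the rewards and in the expert $\pi_z^\circ$. Transitions are deterministic. States record the actions taken so far, so each MDP is a finite tree.

The *tails* of a family are
$$t_j=\max_s\ \Pr_z[\pi^\circ_z(s)>j].$$
We say that the family has *leakage $p_0$ at accuracy $\varepsilon\le1$* if there is a deterministic reward function $r_0\ge0$, independent of $z$, such that:

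- For each $(s,a)$, a sampled reward differs from $r_0(s,a)$ with probability at most $p_0$, over $z$ and the reward noise.
- Every realized return is at most $2$, and $v_z^\circ(s_0)\ge v_0+2\varepsilon$ for all $z$. Here $v_0$ is the largest return of a trajectory under $r_0$.

**Lemma B.1.** *Consider such a family with $A>k$, and a learner with $Q$ calls and budget $N$. Let $P$ be the probability, averaged over $z$, that its output is $\varepsilon$-optimal.*

*(a) For each $\alpha$ with $\lfloor1/\alpha\rfloor=k$, there are $\alpha$-reliable oracles, independent of the learner, for which*
$$P\le Qt_{k+1}+2k(k+1)\gamma\sqrt{Qt_k}+3Np_0/\varepsilon .$$

*(b) With the $k$-grouping oracle, $P\le Qt_k+3Np_0/\varepsilon$.*

*Proof.* Write $\nu_z(\cdot\mid s)$ for the law of the oracle's answer. Suppose that a fixed law $\nu_0$ and sets of secrets $E_s$ satisfy, for every $s$,
$$\Pr_z[z\in E_s]\le p_1,\qquad \mathbb E_z\big[\mathbf 1\{z\notin E_s\}\,\mathrm{KL}(\nu_0\,\|\,\nu_z(\cdot\mid s))\big]\le\kappa .$$
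We first show that
$$P\le Qp_1+\sqrt{Q\kappa/2}+3Np_0/\varepsilon.\tag{1}$$

Consider three experiments. In each, $z$ is drawn and every training transition generates a true reward from MDP $z$. They differ in what the learner sees.

- In the *real* experiment it sees the true rewards and answers drawn from $\nu_z$.
- In the *blank* experiment it sees $r_0$ and answers drawn from $\nu_0$.
- In the *hybrid* experiment it sees $r_0$. An answer at $s$ is drawn from $\nu_0$ if $z\in E_s$, and from $\nu_z(\cdot\mid s)$ otherwise.

Let $\mathcal E$ be the union of three events:

1. Some call is made at a state $s$ with $z\in E_s$.
2. Some true reward differs from $r_0$.
3. The output is $\varepsilon$-optimal in MDP $z$.

The real and hybrid experiments can be coupled to agree until one of the first two events occurs. Hence $P\le\Pr_{\rm hybrid}[\mathcal E]$.

In the blank experiment, the learner's choices are independent of $z$. By the chain rule, the KL divergence of the blank experiment relative to the hybrid one is at most $Q\kappa$. Pinsker's inequality gives $\Pr_{\rm hybrid}[\mathcal E]\le\Pr_{\rm blank}[\mathcal E]+\sqrt{Q\kappa/2}$. By the same independence, the first two events have blank probabilities at most $Qp_1$ and $Np_0$.

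For the third event, fix an output policy. Let $u(z)$ be the probability that, during one episode in MDP $z$, it samples a reward different from $r_0$. Coupling that episode with one played under $r_0$ shows that $\mathbb E_zu(z)\le Np_0$. The policy's value is at most $v_0+2u(z)$, so $\varepsilon$-optimality requires $u(z)\ge\varepsilon/2$. By Markov's inequality this holds for at most a $2Np_0/\varepsilon$ fraction of secrets. The blank output is independent of $z$, so (1) follows.

For (b), let $\nu_0$ always return $[k]$, and let $E_s=\{z:\pi_z^\circ(s)>k\}$. Then $p_1=t_k$ and $\kappa=0$.

For (a), let $\nu_0$ put mass $\alpha$ on each of $1,\dots,k$ and mass $\alpha'=1-k\alpha$ on $k+1$. Let $\nu_1$ be $\nu_0$ with the masses of $k$ and $k+1$ exchanged. The oracle draws from $\nu_0$ if $\pi^\circ_z(s)\le k$, draws from $\nu_1$ if $\pi_z^\circ(s)=k+1$, and otherwise returns $\pi_z^\circ(s)$. It is $\alpha$-reliable.

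Suppose first that $2k(k+1)\gamma\le1$. Then $\alpha'=\frac1{k+1}-k\gamma\ge\frac1{2(k+1)}$ and $\alpha-\alpha'=(k+1)\gamma$, so
$$\mathrm{KL}(\nu_0\|\nu_1)=(\alpha-\alpha')\ln\frac\alpha{\alpha'}\le\frac{(\alpha-\alpha')^2}{\alpha'}\le2(k+1)^3\gamma^2 .$$
Apply (1) with $E_s=\{z:\pi_z^\circ(s)>k+1\}$, $p_1=t_{k+1}$ and $\kappa=2(k+1)^3\gamma^2t_k$. The claim follows since $(k+1)^{3/2}\le2k(k+1)$.

If instead $2k(k+1)\gamma>1$, apply (1) with $E_s=\{z:\pi_z^\circ(s)>k\}$ and $\kappa=0$. The claim follows from $P\le1$ and $\min\{1,Qt_k\}\le\sqrt{Qt_k}$. ∎

### B.2 The MDP construction for Theorem 4.1

Let $b\ge1$ be the largest integer with $A\,2^b(Ab)^4\le d$. Put $m=2^b$ and $n=Ab$. Maximality of $b$ and the bound $b+1\le\log_2d$ give $m\ge d_A$.

A *word* $y\in\{0,1\}^n$ consists of $A$ *letters* $y^1,\dots,y^A$ of $b$ bits each. We identify letters with elements of $[m]$. The secret $z$ is an arbitrary word. Set
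$$\beta=\frac1{16n^3},\qquad K=\frac n\beta,\qquad \mu=\frac{\beta^2}{2n},\qquad \beta_r=\beta+2\mu r\quad(0\le r\le K),$$
so that $\beta\le\beta_r\le2\beta$. For integers $0\le x\le n$, words $w,y$ and a position $a\in[A]$, define
$$G_r(x)=1-\beta_rx+\beta_r^2\binom x2,\qquad F_{r,w,a}(y)=G_r(\rho(w,y))\,\big(1-\beta\,\mathbf 1\{y^a=w^a\}\big),$$
$$U_{r,w,a}(y)=F_{r,w,a}(y)\,G_{r+1}(\rho(y,z))\qquad(r<K).$$
Of these, only $U$ depends on $z$. We drop the subscripts of $F$ and $U$ when they are clear.

Each state carries a round $r$, a scale $c\in(0,1]$ and a guess $w$. We define the dynamics together with a function $V_z$, which will turn out to be the optimal value.

**Test states $(r,c,w)$.** Here
$$V_z=c\,G_r(\rho(w,z)).$$
Every action pays $c\beta\,\mathbf 1\{w=z\}$. Action $a$ starts the writing of a new word. Position $a$ is written first, followed by the other positions in increasing order. The start state is the test state $(0,1,0^n)$.

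**Scan states $(r,c,w,a,u,i)$.** Here $u$ lists the letters written so far in this round, and $i\in[m]$ is the letter on offer. Each position begins with $i=1$. Let $g$ be the position being written. Let $y$ be the word that equals $u$ on the written positions and $z$ elsewhere. Then
$$V_z=c\,U_{r,w,a}(y)\,\big(1-\mu\,\mathbf 1\{z^g<i\}\big).$$
All rewards are zero, and the actions work as follows.

- Action $2$ *accepts*: it writes $i$ at position $g$ and moves to the next position. If this completes a word $w'$, the next state is the test state $(r+1,\,cF_{r,w,a}(w'),\,w')$.
- Every other action *passes*: it replaces $i$ by $i+1$. If $i=m$, it instead *restarts* the scan of position $g$, with $i=1$ and scale $c(1-\mu)$.

**Final states.** A state of either kind with $c\le e^{-n}$ is *final*, and the rewards and transitions above do not apply to it. Every action there pays a Bernoulli reward with mean $V_z$ and ends the episode.

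**The expert.** At a test state it plays the least $a$ with $w^a\ne z^a$, or $A$ if $w=z$. At a scan state it plays $2$ if $i=z^g$, and $1$ otherwise. At a final state it plays $1$.

### B.3 Proof of Theorem 4.1

**Lemma B.2 (Wrong bits are costly).**

*(i) Each $G_r$ is decreasing with values in $[\frac12,1]$, and $0<F\le1-\beta$.*

*(ii) If $y'$ is obtained from $y$ by flipping a bit on which $y$ agrees with $z$, then $U(y')\le(1-\mu)U(y)$.*

*Proof.* We have $G_r(x)\ge1-2\beta n\ge\frac12$. Expanding the definition gives
$$G_r(x+1)=(1-\beta_r)G_r(x)+\beta_r^3\binom x2 .$$
The last term is at most $4\beta^3n^2=\mu/2\le\mu G_r(x)$. Hence, for $0\le x<n$,
$$1-\beta_r\ \le\ \frac{G_r(x+1)}{G_r(x)}\ \le\ 1-\beta_r+\mu .\tag{2}$$
Since $\mu<\beta$, the function $G_r$ decreases from $G_r(0)=1$. Also $F(w)=1-\beta$, while $F(y)\le G_r(1)=1-\beta_r$ for $y\ne w$. This proves (i).

For (ii), we first check that $F(y)\ge(1-\beta_r)F(y')$ whenever $y$ and $y'$ differ in one bit.

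- Suppose $y'$ is the one closer to $w$. By (2), the first factor of $F(y)$ is at least $1-\beta_r$ times that of $F(y')$. The second factor is no smaller, because $y^a=w^a$ implies $y'^a=w^a$.
- Suppose $y$ is the one closer to $w$. Its first factor is then larger, and its second factor is at least $1-\beta\ge1-\beta_r$ times that of $y'$.

Now let $x=\rho(y,z)$, so that $\rho(y',z)=x+1$. Since $\beta_{r+1}=\beta_r+2\mu$, inequality (2) gives
$$G_{r+1}(x+1)\le(1-\beta_r-\mu)\,G_{r+1}(x)\le(1-\mu)(1-\beta_r)\,G_{r+1}(x).$$
Multiplying by $F(y')$ and using $(1-\beta_r)F(y')\le F(y)$ proves (ii). ∎

By (i), $V_z\in[0,1]$, and a state in round $r$ has $c\le(1-\beta)^r$. Every test state of round $K$ is therefore final. Likewise, a final state is reached after at most $n/\mu=512n^8$ restarts. Each scan takes at most $m$ steps and ends in a restart or a written letter. So the MDP is well defined and
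$$H\le m(n/\mu+AK)+K+1=O(mn^8)=O(dA^3\log^4d).$$

**Lemma B.3 (Optimality).** *$V_z$ is the optimal value function, and the expert is optimal at every state.*

*Proof.* We check that $V_z$ satisfies the Bellman optimality equation, with the maximum attained by the expert's action. This is immediate at final states.

At a test state, action $a$ leads to a scan state with $y=z$ and $i=1$. Its value is
$$c\,G_r(\rho(w,z))\,(1-\beta\mathbf 1\{z^a=w^a\}).$$
If $w\ne z$, the reward is zero. The maximum is then $cG_r(\rho(w,z))$, attained at every $a$ with $w^a\ne z^a$. If $w=z$, every action gives $c\beta+c(1-\beta)=c=V_z$.

At a scan state, passing leads to the value $cU(y)(1-\mu\mathbf 1\{z^g\le i\})$. This formula also covers a restart, since $z^g\le m$ always. Accepting leads to the value $cU(y')$, where $y'$ is $y$ with its letter at position $g$ replaced by $i$. This formula also covers the last position, since the next test state has value $cF(y')G_{r+1}(\rho(y',z))$. There are two cases.

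- If $i=z^g$, then $y'=y$. Accepting gives $cU(y)=V_z$, and passing gives less.
- If $i\ne z^g$, passing gives exactly $V_z$. The word $y'$ is obtained from $y$ by flipping one or more bits that agree with $z$. By Lemma B.2(ii), accepting gives at most $(1-\mu)cU(y)\le V_z$. ∎

**Lemma B.4 (Linearity).** *Assumption 2.1 holds with $B=\sqrt d$ and with features that do not depend on $z$.*

*Proof.* Fix a state. We claim that $V_z=h(z^g)\,f(z)$ for some position $g$, some $h:[m]\to[0,1]$, and some $f:\{0,1\}^n\to[0,1]$ of degree at most $4$.

At a test state take $h=1$. At a scan state let $g$ be the current position and take
$$f(z)=c\,G_r(\rho(w,y))\,G_{r+1}(\rho(y,z)).$$
Both distances are affine in the bits of $z$, so $f$ has degree at most $4$. The remaining factors of $V_z$ are $1-\mu\mathbf 1\{z^g<i\}$ and $1-\beta\mathbf 1\{y^a=w^a\}$. Position $a$ is written first, so the second factor is a function of $z^g$ while $g=a$ and is a constant afterwards. This proves the claim.

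Expand $f=\sum_{|J|\le4}\hat f(J)\chi_J$, where $\chi_J(z)=(-1)^{\sum_{l\in J}z_l}$ for $J\subseteq[n]$. There are at most $n^4$ such sets $J$, and $\sum_J\hat f(J)^2\le1$ by Parseval's identity. Index coordinates by triples $(g',i',J)$ with $g'\in[A]$ and $i'\in[m]$. Put
$$\varphi_{g',i',J}=\frac{\mathbf 1\{g'=g\}\,h(i')\,\hat f(J)}{\sqrt m},\qquad \theta^\circ_{g',i',J}=\sqrt m\;\mathbf 1\{z^{g'}=i'\}\,\chi_J(z).$$
Then $\langle\varphi,\theta^\circ\rangle=V_z$ and $\|\varphi\|\le1$. Both the number of coordinates and $\|\theta^\circ\|^2$ are at most $Amn^4\le d$. Pad with zeros to reach dimension $d$. ∎

**Lemma B.5 (Tails and leakage).** *The family has $t_j\le m^{-j}$ for all $j\ge1$, and leakage $m^{-A}$ at accuracy $\frac14$.*

*Proof.* At a test state, the expert's action exceeds $j$ only if the first $j$ letters of $w$ and $z$ agree. At a scan state it exceeds $1$ only if $z^g=i$, and it never exceeds $2$. This bounds the tails.

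Take $r_0=0$, so that $v_0=0$. At a non-final state, a nonzero reward requires $w=z$, which has probability $2^{-n}=m^{-A}$. At a final state, a nonzero reward has probability at most $c\le e^{-n}\le m^{-A}$. Every return is at most $1+\sum_{r\ge0}\beta(1-\beta)^r=2$. Finally, $v_z^\circ(s_0)=G_0(\rho(0^n,z))\ge\frac12$. ∎

*Proof of Theorem 4.1.* A successful learner has $P\ge\frac12$ and $3Np_0/\varepsilon=12Nm^{-A}\le\frac16$. Lemma B.1(b) then gives $Qm^{-k}\ge\frac13$. Lemma B.1(a) gives
$$Qm^{-k-1}\ge\tfrac16\qquad\text{or}\qquad2k(k+1)\gamma\sqrt{Qm^{-k}}\ge\tfrac16 .$$
Both parts of the theorem follow from $m\ge d_A$. ∎

### B.4 Proof of Theorem 4.2

This construction has its own integer parameters $L\ge k$, $m$ and $p$, which we choose at the end.

**The secret.** There are $L$ *door positions* with alphabet $[m]$, and a set $\Lambda$ of $4p$ *key positions* with alphabet $[2]$. A secret consists of a set $S$ of $k$ door positions, together with a letter $x_g$ for each $g\in S\cup\Lambda$. Put $x_g=0$ at the other door positions. The set $S$ and its letters form the *door*. There are $M=\binom Lkm^k$ doors.

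**The MDP.** In this subsection, a *scan* offers the items of a list one at a time. Action $2$ selects the current item and any other action passes, except that the last item is selected whatever the action. An episode has up to three phases.

1. *Guessing.* The agent scans the $k$-sets of door positions and selects $S'$. For each $g\in S'\cup\Lambda$ in a fixed order, it then scans the alphabet of $g$ and selects $w_g$. There are no rewards. Let $e_1$ and $e_2$ be the numbers of positions with $w_g=x_g$ in $S'$ and in $\Lambda$, respectively.
2. *Settlement.* This is a single step, with $A=k+3p$ actions.
   - An action $a\le k$ pays $\frac{a-1}{2k}$ and leads to phase 3.
   - Action $k+1+j$, for $0\le j<3p$, pays $\frac12+\frac j{8p}$ and ends the episode.
   - As the only exception, if $e_1=k$ and $e_2\ge3p$, then action $A$ pays $\frac12+\frac{e_2}{8p}$.
3. *Payout.* There is one step for each $g\in\Lambda$. Action $2$ pays $\frac1{8p}$ and the other actions pay nothing.

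**The expert.** In a scan it plays $2$ if the item on offer is the true one ($S$ or $x_g$), and $1$ otherwise. At the settlement it plays $e_1+1$ if $e_1<k$, and $\min\{k+1+e_2,A\}$ if $e_1=k$. At the payout step for $g$ it plays $2$ if $w_g=x_g$, and $1$ otherwise.

From any settlement state the expert collects exactly $\frac{e_1}{2k}+\frac{e_2}{8p}$. From $s_0$ it collects $1$, which is the largest possible return.

**Linearity.** During the first scan, the expert's value is $\frac12+|S'\cap S|/(2k)$, where $S'$ is the set it goes on to select. At a fixed state, this depends on the secret only through $S$.

During the later scans and at the settlement, let $C_g$ be the set of letters that can still end up at position $g$. The expert's value is
$$\frac1{2k}\sum_{g\in S'}\mathbf 1\{x_g\in C_g\}+\frac1{8p}\sum_{g\in\Lambda}\mathbf 1\{x_g\in C_g\}.$$
During the payout, it is $\frac1{8p}\sum_g\mathbf 1\{x_g=w_g\}$, summed over the remaining key positions.

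Each of these is a linear combination, with known coefficients in $[0,1]$, of the indicators $\mathbf 1\{S=S''\}$ and $\mathbf 1\{x_g=i\}$ with $i\ge1$. There are $\binom Lk+Lm+8p$ such indicators. Suppose this number is at most $d$. Take $\varphi$ to be the coefficient vector divided by $\sqrt d$, and $\theta^\circ$ to be the indicator vector multiplied by $\sqrt d$. Assumption 2.1 then holds with $B=d$. Moreover $A\le d$ and $H\le\binom Lk+km+12p+1\le2d$.

**Tails and leakage.** Since $k\ge2$, the expert's action exceeds $k$ only at a settlement state with $e_1=k$. This determines the door, so $t_k=1/M$.

Let $r_0$ be the reward function without the exception. At a fixed settlement state, $e_2$ is binomial with parameters $4p$ and $\frac12$. Hoeffding's inequality gives $\Pr[e_2\ge3p]\le e^{-p/2}$. Also
$$v_0\le\max\{1-\tfrac1{2k},\tfrac78\}\le1-\tfrac1{4k}.$$
The family therefore has leakage $e^{-p/2}$ at accuracy $\frac1{8k}$. Lemma B.1(b) gives
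$$1-\delta\ \le\ \frac QM+24k\,N e^{-p/2}.\tag{3}$$

**Choice of parameters.** Choose constants $\lambda\in(0,\frac18)$ small and $L$ large so that
$$\omega:=(1-8\lambda)^k\,\frac{k!}{L^k}\binom Lk>1-\eta .$$
Let $p=\lceil\lambda d\rceil$, $m=\lfloor(d-8p-\binom Lk)/L\rfloor$ and $c_0=\lambda/2$. The dimension constraint holds, and $M=(\omega+o(1))\,d^k/k!$ as $d\to\infty$. If $N\le2^{c_0d}$, the last term of (3) is at most $24k(2/e)^{\lambda d/2}=o(1)$. Hence, for all large $d$,
$$Q\ \ge\ (1-\delta-o(1))\,M\ \ge\ (1-\delta)(1-\eta)\,\frac{d^k}{k!}.\qquad∎$$
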